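\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\myspan}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\II}{\mathrm{I\!I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Gap-Independent Weak Convexity of Nearest Point Problems Characterizes Constant Principal Curvatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The symmetric eigenvalue problem is geodesically weakly-quasi-convex in a ball whose radius does not depend on the eigengap. We determine all compact connected submanifolds of Euclidean space whose nearest point problem has such a data-independent radius around its local minimizers. They are exactly the submanifolds with constant principal curvatures. Apart from factors that come from inhomogeneous isoparametric hypersurfaces, these are the isospectral manifolds of symmetric spaces. On each of them, the radius is at least an absolute constant times the smallest radius of curvature, whatever the dimension and the data. This gives gap-independent basins, with linear and algebraic rates, for Riemannian steepest descent applied to full and partial eigendecompositions, the singular value decomposition and the rectangular polar decomposition. The last case answers a question of Alimisis and Vandereycken. We also show that their constant $\theta/\tan\theta$ is valid exactly on extrinsically symmetric spaces.
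\end{abstract}

\paragraph{Keywords:} Weak-quasi-convexity, Matrix nearness problems, Isoparametric submanifolds, Flag manifolds, Riemannian optimization

\section{Introduction}

Let $M\subset\R^N$ be a smooth, compact, connected, embedded submanifold without boundary and of positive dimension, with the induced metric. Given data $a\in\R^N$, the \emph{nearest point problem} asks to minimize
\[
 f_a(x)=\tfrac12\|x-a\|^2,\qquad x\in M.
\]
We denote the minimum by $f^*$. Many matrix factorizations have this form. If $M$ consists of the orthogonal projectors $XX^T$ of rank $k$ and the data is a symmetric matrix $A$, then the cost equals $-\Tr(X^TAX)$ up to a constant, and the solution is a leading eigenspace of $A$. If $M$ is the Stiefel manifold, the solution is a polar factor.

For the first example, Alimisis and Vandereycken \cite{AV22} proved the \emph{weak-quasi-convexity} inequality
\begin{equation}\label{eq:AV}
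 2\,\frac{\theta}{\tan\theta}\,\big(f_a(x)-f^*\big)\le\ip{\grad f_a(x)}{-\Log_x(p)},
\end{equation}
where $p$ is a minimizer and $\theta<\pi/2$ is the largest principal angle between $x$ and $p$. Every smooth function satisfies an inequality of this type close to a nondegenerate minimizer, but usually in a region that collapses when the minimizer degenerates. What distinguishes \eqref{eq:AV} is that its region does not depend on the data, and in particular not on the eigengap.

Which other problems have this property? We answer this question for nearest point problems. The manifold $M$ has \emph{constant principal curvatures} if the shape operator of every parallel normal field along every curve has constant eigenvalues. With $\II$ the second fundamental form, the smallest radius of curvature of $M$ is
\[
 \tau=\tau(M)=1/\max\{\|\II(v,v)\|\colon v\in TM,\ \|v\|=1\}.
\]

\begin{tcolorbox}
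\begin{theorem}[Characterization]\label{thm:main}
There is an absolute constant $C_0\ge10$ such that, for every $M$, the following are equivalent.
\begin{itemize}
\item[(a)] There is $r>0$ such that, for all $a$, the function $f_a$ is nondecreasing along every geodesic of length $r$ that starts at a local minimizer.
\item[(b)] For all $a$, any two global minimizers of $f_a$ are joined by a geodesic that consists of global minimizers.
\item[(c)] $M$ has constant principal curvatures.
\item[(d)] For all $a$, every local minimizer $p$ of $f_a$ is global, and for every unit speed geodesic $\gamma$ starting at $p$ the function $g=f_a\circ\gamma$ satisfies
\begin{equation}\label{eq:main}
 |g''(t)-g''(0)|\le C_0\,\frac{t}{\tau}\,g''(0),\qquad 0\le t\le\tau .
\end{equation}
\end{itemize}
\end{theorem}
\end{tcolorbox}

Condition (a) only asks that the right-hand side of \eqref{eq:AV} be nonnegative in a ball of some fixed radius. Condition (b) is one of the most basic consequences of convexity. The theorem says that each of them improves itself to (d), which contains weak-strong convexity with universal constants (Corollary~\ref{cor:wqc}).

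Condition (c) can be made explicit. By \cite{HOT,Th}, it holds exactly when $M$ is congruent to a product of factors of two kinds. The first kind are the orbits of isotropy representations of symmetric spaces, such as the matrices with prescribed eigenvalues or singular values. The second kind are the inhomogeneous isoparametric hypersurfaces of spheres, such as those in \cite{FKM}, and their focal manifolds. Up to these exceptions, \emph{the gap-independent structure of \cite{AV22} occurs for all generalized eigenvalue decompositions of this type and for no other nearest point problem}.

Section~\ref{sec:suff} proves (c)$\Rightarrow$(d) and derives (a) and (b) from (d). Section~\ref{sec:nec} proves that each of (a) and (b) implies (c). Convergence rates follow in Section~\ref{sec:rsd} and matrix examples in Section~\ref{sec:ex}. Appendix~\ref{sec:app} identifies the manifolds on which \eqref{eq:AV} holds with its original constant.

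\section{Related work}

Weak-quasi-convexity in linear algebra has so far been established one problem at a time. The Rayleigh quotient on the sphere was treated in \cite{ADVA}, its block version in \cite{AV22}, and the polar decomposition of a square matrix in \cite{AV24}. These proofs use closed formulas for the Riemannian logarithm. The paper \cite{AV24} proposes to look for further instances, and it leaves open the rectangular case, where such a formula is not available. The same structure underlies an accelerated eigensolver \cite{AVV} and an analysis of preconditioned inverse iteration \cite{AKSV}, and it is necessary for linear contraction of distances by gradient descent \cite{Al}. A related alignment condition on the sphere is studied in \cite{WZD}. We know of no earlier result that characterizes the constraint sets having this structure.

Optimization over isospectral matrices goes back to Brockett \cite{Br}. The Morse theory of distance functions on isoparametric submanifolds and their focal manifolds is classical \cite{Te,HPT,PT}. In particular, the absence of spurious local minimizers under (c) is known, and the new part of (d) is the estimate \eqref{eq:main}. Absence of spurious local minimizers is strictly weaker than the conditions of Theorem~\ref{thm:main}. It holds for all taut submanifolds \cite{Ce}, including the torus of revolution in $\R^3$, whose principal curvatures are not constant.

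The closest predecessors of our converse concern hypersurfaces: the characterization of isoparametric hypersurfaces by circular geodesics \cite{KM}, and the fact that transnormal functions on spheres and Euclidean spaces have isoparametric level sets \cite{Wa}. We allow any codimension and assume nothing about multiplicities. Several classical ideas enter the proof. The use of third derivatives at degenerate minimizers comes from the theory of taut submanifolds \cite{Pi}, and Lemma~\ref{lem:complete} is in the spirit of the completeness of curvature leaves \cite{Re}. Our commuting subspaces imitate the sections of the normal holonomy action \cite{Ol}. The reflections are those of Terng \cite{Te}, which we have to construct without knowing that the principal curvatures are constant.

\section{Geometry of the constraint manifold and distance function}\label{sec:geo}

This section collects known material; see \cite{BCO,PT}.

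\paragraph{Riemannian structure.} We write $NM$ for the normal bundle. For $\xi\in N_pM$, the shape operator is defined by $\ip{S_\xi u}{v}=\ip{\II(u,v)}{\xi}$. A normal field $\xi$ along a curve $p$ is parallel if $\xi'=-S_\xi p'$. By the Codazzi equation, the form
\[
 T_\xi(u,v,w)=\ip{(\nabla_u\II)(v,w)}{\xi}
\]
is symmetric. If $\xi,v,w$ are parallel along $p$, then $\ip{S_\xi v}{w}'=T_\xi(p',v,w)$.

\paragraph{Curvature.} We have $\|\II(u,v)\|\le\|u\|\|v\|/\tau$. By the Gauss equation, the sectional curvatures lie in $[-2/\tau^2,1/\tau^2]$. Closed geodesics have length at least $2\pi\tau$ by Fenchel's theorem, so Klingenberg's lemma shows that the injectivity radius is at least $\pi\tau$.

\paragraph{Distance function.} A point $p$ is critical for $f_a$ exactly when $\xi=a-p$ is normal at $p$. In that case $\Hess f_a(p)=I-S_\xi$ and
\begin{equation}\label{eq:taylor}
 f_a(\Exp_p(tv))=f_a(p)+\frac{t^2}{2}\ip{(I-S_\xi)v}{v}-\frac{t^3}{6}T_\xi(v,v,v)+O(t^4).
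\end{equation}

\paragraph{Constant principal curvatures.} Suppose that (c) holds. We may replace $\R^N$ by the affine hull of $M$, since projecting $a$ onto it changes $f_a$ by a constant. By \cite{HOT}, $M$ is isoparametric or a focal manifold of an isoparametric submanifold. The structure theory in \cite{Te} and \cite[Ch.~6]{PT} then gives the following, after a translation. There are a compact isoparametric submanifold $P$, a Euclidean space $\mathfrak a$, and a reduced crystallographic root system spanning $\mathfrak a^*$, with positive roots $R$ and Weyl group $W$, such that:
\begin{itemize}
\item[(I1)] There are linear isometries $h\mapsto h(z)$ from $\mathfrak a$ onto $N_zP$, smooth in $z\in P$. Each $P_h=\{h(z)\colon z\in P\}$ is a compact submanifold, onto which $z\mapsto h(z)$ is a submersion. One of the $P_h$ is $M$. If $P_h$ meets $P_q$, then $q\in Wh$.
\item[(I2)] There are a smooth orthogonal splitting $TP=\bigoplus_{\alpha\in R}E_\alpha$ and constants $c_\alpha\ne0$ with the following property. For $\omega=\sum\omega_\alpha\in T_zP$, the derivative $D_\omega$ in the direction $\sum c_\alpha\omega_\alpha$ satisfies
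\[
 D_\omega\, h(z)=\sum_\alpha\alpha(h)\,\omega_\alpha\qquad\text{for all }h\in\mathfrak a .
\]
In particular, $T_{h(z)}P_h=\bigoplus_{\alpha(h)\ne0}E_\alpha(z)$.
\item[(I3)] Every normal vector of $P_h$ at $x$ equals $q(z)$ for some $q\in\mathfrak a$ and some $z$ with $h(z)=x$ (slice theorem).
\end{itemize}
By (I2), the shape operator $S_{q(z)}$ of $P_h$ equals $-\alpha(q)/\alpha(h)$ on $E_\alpha(z)$. With (I3) this gives
\begin{equation}\label{eq:tau}
 \tau(P_h)=\min\{|\alpha(h)|/\|\alpha\|\colon \alpha(h)\neq0\}.
\end{equation}

\paragraph{Root systems.} We scale each irreducible component so that $1\le\|\alpha\|\le\sqrt3$. By a \emph{coweight} we mean a $W$-conjugate of a fundamental coweight. Every closed Weyl chamber is a cone generated by coweights, and every intersection of root hyperplanes is spanned by the coweights in it. The coefficients of a highest root never exceed $6$, so each coweight $b$ satisfies
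\begin{equation}\label{eq:cow}
 \alpha(b)\in\{0,\pm1,\dots,\pm6\}\ \text{ for all }\alpha,\qquad \tau(P_b)\ge1/\sqrt3 .
\end{equation}
A triple $(\alpha,\beta,\delta)\in R^3$ is \emph{coupled} if its members are distinct and linearly dependent. From the list of root systems of rank two, each member is then a combination of the other two with nonzero coefficients of modulus at most $3$.

\section{Convexity-like properties under constant principal curvatures}\label{sec:suff}

In the first two subsections $M=P_h$ satisfies (c), and $C$ denotes absolute constants.

\subsection{Rotation of the curvature distributions}

We have no formula for the geodesics of $M$. Instead, we bound the speed at which the spaces $E_\alpha$ rotate into each other. For $x\in E_\alpha$, $y\in E_\beta$ and $u\in E_\delta$ with $\beta\ne\delta$, put
\[
 \Gamma(x,y,u)=\ip{D_xy}{u},
\]
where $y$ is extended to a section of $E_\beta$. Since $E_\beta\perp E_\delta$, the value does not depend on the extension, and $\Gamma(x,y,u)=-\Gamma(x,u,y)$.

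\begin{lemma}\label{lem:gamma}
We have $|\Gamma(x,y,u)|\le6\sqrt3\,\|x\|\|y\|\|u\|$, and $\Gamma(x,y,u)=0$ unless $(\alpha,\beta,\delta)$ is coupled.
\end{lemma}

\begin{proof}
Take a coweight $b$ with $\delta(b)=0\ne\beta(b)$. Along the map $z\mapsto b(z)$, the field $y$ is tangent to $P_b$ and $u$ is normal. Hence
\[
 \Gamma(x,y,u)=\ip{\II^{P_b}(\alpha(b)x,y)}{u},
\]
and the bound follows from \eqref{eq:cow}. If $\alpha=\delta$, or if the three roots are independent, we can choose $b$ with $\alpha(b)=0$, so that $\Gamma=0$. The case $\alpha=\beta$ follows by antisymmetry.
\end{proof}

The next lemma is the reason why no dimension enters our constants.

\begin{lemma}\label{lem:triple}
For nonnegative vectors $x,y,u\in\R^R$,
\[
 \sum_{(\alpha,\beta,\delta)\ \mathrm{coupled}}x_\alpha y_\beta u_\delta\le C\|x\|\|y\|\|u\|.
\]
\end{lemma}

\begin{proof}
A coupled triple lies in one irreducible component. By Cauchy--Schwarz we may therefore assume that $R$ is irreducible. The exceptional systems have at most $120$ positive roots, so only the classical ones need an argument.

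Their roots are multiples of $e_i$ or $e_i\pm e_j$. Let $X_{ij}$ be the sum of $x_\alpha$ over the at most two roots in $R$ with support $\{i,j\}$, where $i=j$ is allowed. Then $\|X\|_F\le2\|x\|$. Define $Y$ and $U$ likewise. Up to order, the supports of a coupled triple are either $\{i,j\},\{j,l\},\{l,i\}$, possibly with two equal indices, or $\{i\},\{i,j\},\{j\}$. The sum is thus at most a fixed number of expressions of the forms
\[
 \sum_{i,j,l}X_{ij}Y_{jl}U_{li}\qquad\text{and}\qquad\sum_{i,j}X_{ii}Y_{ij}U_{jj},
\]
with $X,Y,U$ permuted. Each of them is at most $\|X\|_F\|Y\|_F\|U\|_F$.
\end{proof}

\subsection{Convexity along geodesics from a minimizer}

\begin{tcolorbox}
\begin{proposition}[Radial convexity]\label{prop:radial}
Condition (c) implies (d).
\end{proposition}
\end{tcolorbox}

\begin{proof}
\emph{Step 1: local minimizers.} Let $p$ be a local minimizer of $f_a$. Since $M$ lies in a sphere centred at the origin, $a$ is normal at $p$. By (I3), $p=h(z_0)$ and $a=q(z_0)$ for some $z_0$ and $q$. The Hessian at $p$ equals $\alpha(q)/\alpha(h)$ on $E_\alpha(z_0)$. Hence $\alpha(q)\alpha(h)\ge0$ for all $\alpha$, which means that $h$ and $q$ lie in a common closed chamber.

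Another local minimizer gives a vector $\tilde q$ that also shares a closed chamber with $h$, and $\tilde q\in Wq$ by (I1). A closed chamber meets each $W$-orbit once. So the element of $W$ that maps the second chamber to the first fixes $h$ and sends $\tilde q$ to $q$. Therefore all local minimizers have the value $\frac12\|h-q\|^2$, and they are global.

\emph{Step 2: reduction to coweights.} On $M$ we have $f_a(x)=\text{const}-\ip{a}{x}$, so $g''$ is linear in $q$. Inequality \eqref{eq:main} is preserved by nonnegative combinations. We may thus assume that $q=b$ is a coweight with $\alpha(b)\alpha(h)\ge0$ for all $\alpha$. This removes the gap from the problem.

Lift $\gamma$ to the curve $z(t)$ in $P$ that starts at $z_0$ and is orthogonal to the fibres of $z\mapsto h(z)$. Write $z'=\sum c_\alpha\omega_\alpha$, so that $\omega_\alpha=0$ whenever $\alpha(h)=0$. Put $b_t=b(z(t))$. The velocities $v=\gamma'$ and $w=\frac{d}{dt}b_t$ have the components
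\[
 v_\alpha=\alpha(h)\,\omega_\alpha,\qquad w_\alpha=\alpha(b)\,\omega_\alpha .
\]
Define
\[
 \psi(t)=\ip{v}{w}=\sum_\alpha\alpha(h)\alpha(b)\|\omega_\alpha\|^2 .
\]
All terms are nonnegative, so \eqref{eq:tau} and \eqref{eq:cow} give
\begin{equation}\label{eq:w}
 \|w\|^2\le6\psi/\tau .
\end{equation}
Differentiating $\ip{b_t}{v}=0$ yields $\psi=-\ip{b_t}{\gamma''}$, whereas $g''=-\ip{b_0}{\gamma''}$. Hence
\begin{equation}\label{eq:diff}
 g''(t)-\psi(t)=\ip{b_t-b_0}{\gamma''(t)},\qquad g''(0)=\psi(0).
\end{equation}
Finally, for $u\in E_\delta(z(t))$, Lemma~\ref{lem:gamma} gives
\begin{equation}\label{eq:euler}
 \ip{\gamma''}{u}=\ip{v_\delta'}{u}+\sum_{\alpha,\beta\colon(\alpha,\beta,\delta)\text{ coupled}}\Gamma(\omega_\alpha,v_\beta,u).
\end{equation}
The left-hand side vanishes if $\delta(h)\neq0$, because $\gamma$ is a geodesic.

\emph{Step 3: $\psi$ varies slowly.} We differentiate $\psi=\sum_{\delta(h)\ne0}\frac{\delta(b)}{\delta(h)}\|v_\delta\|^2$. By \eqref{eq:euler} and the antisymmetry of $\Gamma$,
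\[
 \psi'=2\sum_\delta\delta(b)\ip{v_\delta'}{\omega_\delta}
 =-\sum_{(\alpha,\beta,\delta)\text{ coupled}}[\beta,\delta]\;\Gamma(\omega_\alpha,\omega_\beta,\omega_\delta),
\]
where $[\beta,\delta]=\beta(h)\delta(b)-\beta(b)\delta(h)$. We claim that every coupled triple has a reordering $(\alpha_1,\alpha_2,\alpha_3)$ with
\begin{equation}\label{eq:bracket}
 |[\beta,\delta]|\le12\,|\alpha_1(h)\,\alpha_2(b)\,\alpha_3(b)|.
\end{equation}
If no member vanishes at $b$, choose $\alpha_1$ with $|\alpha_1(h)|$ largest and use \eqref{eq:cow}. Otherwise choose $\alpha_1$ with $\alpha_1(b)=0$. The bracket is bilinear and alternating, so $|[\beta,\delta]|\le3|[\alpha_1,\alpha_2]|=3|\alpha_1(h)\alpha_2(b)|$. If $\alpha_2(b)\ne0$, then $\alpha_3(b)$ is a nonzero integer. This proves \eqref{eq:bracket}.

Each term of $\psi'$ is therefore bounded by $C\|v_{\alpha_1}\|\|w_{\alpha_2}\|\|w_{\alpha_3}\|$. Lemma~\ref{lem:triple} and \eqref{eq:w} give $|\psi'|\le C\|w\|^2\le C\psi/\tau$. By Gr\"onwall's inequality, for $0\le t\le\tau$,
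\begin{equation}\label{eq:psi}
 |\psi(t)-\psi(0)|\le C\frac t\tau\psi(0),\qquad\|w(t)\|^2\le C\frac{\psi(0)}{\tau}.
\end{equation}

\emph{Step 4: $g''$ is close to $\psi$.} Let $\Pi$ be the orthogonal projector onto $T_{b_t}P_b=\bigoplus_{\delta(b)\ne0}E_\delta$. Only roots with $\delta(h)=0\ne\delta(b)$ contribute to $\Pi\gamma''$, and for them $v_\delta\equiv0$. In a coupled triple with such a $\delta$, we have $|\beta(h)|\le3|\alpha(h)|$, and at least one of the integers $\alpha(b),\beta(b)$ is nonzero. Hence
\[
 \|\omega_\alpha\|\|v_\beta\|\le\|w_\alpha\|\|v_\beta\|+3\|v_\alpha\|\|w_\beta\| .
\]
We apply \eqref{eq:euler} to the components of a unit vector in the range of $\Pi$ and sum. Lemmas~\ref{lem:gamma} and~\ref{lem:triple} give $\|\Pi\gamma''\|\le C\|w\|$.

By \eqref{eq:psi}, the distance $\ell$ from $b_t$ to $b_0$ within $P_b$ is at most $Ct\sqrt{\psi(0)/\tau}$. Geodesics of $P_b$ have curvature at most $\sqrt3$, so Taylor's formula along a shortest one gives $\|(I-\Pi)(b_0-b_t)\|\le\ell^2$. We split \eqref{eq:diff} with $\Pi$ and use $\|\gamma''\|\le1/\tau$:
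\[
 |g''(t)-\psi(t)|\le C\ell\,\|w(t)\|+\frac{\ell^2}{\tau}\le C\frac t\tau\psi(0).
\]
Together with \eqref{eq:psi} and $g''(0)=\psi(0)$, this is \eqref{eq:main}.
\end{proof}

\subsection{Weak-quasi-convexity and quadratic growth}

For a minimizer $p$, let $\mu\ge0$ be the smallest eigenvalue of $\Hess f_a(p)$. It plays the role of the eigengap.

\begin{tcolorbox}
\begin{corollary}[Weak-strong convexity]\label{cor:wqc}
Assume (d). Let $p$ minimize $f_a$, and let $x\in M$ satisfy $s:=C_0\dist(x,p)/\tau<1$. Then
\begin{align*}
 2(1-s)\big(f_a(x)-f^*\big)&\le\ip{\grad f_a(x)}{-\Log_x(p)},\\
 f_a(x)-f^*&\ge\big(1-\tfrac s3\big)\tfrac\mu2\dist^2(x,p),
\end{align*}
and consequently
\[
 f_a(x)-f^*\le\frac1{1-s}\ip{\grad f_a(x)}{-\Log_x(p)}-\frac\mu3\dist^2(x,p).
\]
\end{corollary}
\end{tcolorbox}

\begin{proof}
Write $x=\gamma(t)$ with $t=\dist(x,p)$. The inner product in the statement is $tg'(t)$. Integrating \eqref{eq:main} gives
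\begin{equation}\label{eq:two}
 tg'(t)\ge\big(1-\tfrac s2\big)g''(0)t^2,\qquad
 \big|g(t)-f^*-\tfrac12g''(0)t^2\big|\le\tfrac s6\,g''(0)t^2 .
\end{equation}
The first two claims follow from $(1-s)(1+s/3)\le1-s/2$ and $g''(0)\ge\mu$. They imply the third.
\end{proof}

\begin{proposition}
Condition (d) implies (a) and (b).
\end{proposition}

\begin{proof}
By \eqref{eq:two}, (a) holds with $r=\tau/C_0$. It also shows that, near each minimizer $p$, the set $Z$ of minimizers is the image under $\Exp_p$ of a ball in $\ker\Hess f_a(p)$. So $Z$ is a finite disjoint union of compact connected totally geodesic submanifolds.

Suppose that there are at least two, and take $p$ in the first. For $0<\varepsilon<1$, the only point of $M$ nearest to $a+\varepsilon(p-a)$ is $p$. For small $\varepsilon$, this perturbed problem also has a local minimizer near the second component, which contradicts (d). Thus $Z$ is connected, and (b) follows from the Hopf--Rinow theorem in $Z$.
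\end{proof}

\section{Necessity of constant principal curvatures}\label{sec:nec}

From now on $M$ is only assumed to satisfy (a) or (b). For $z=(p,\xi)\in NM$, we write
\[
 e(z)=p+\xi,\qquad H_z=I-S_\xi,\qquad\Lambda(z)=\lambda_{\max}(S_\xi),\qquad m(z)=\dim\ker H_z .
\]
The set $K_p=\{\xi\in N_pM\colon S_\xi\preceq I\}$ is closed and convex and has $0$ in its interior. The boundaries of these sets form $B=\{z\colon\Lambda(z)=1\}$.

A curve $z(s)=(p(s),\xi(s))$ is \emph{horizontal} if $\xi$ is parallel. Along such a curve, $e(z)'=H_zp'$. Note that if a curve $c$ consists of critical points of $f_a$, then $(c,a-c)$ is horizontal and $c'$ lies in the kernel of $H$.

Our hypotheses concern minimizers, so they only give direct information on the largest principal curvature. We first show that it is constant. We then recover the other principal curvatures from a reflection group.

\subsection{The largest principal curvature}

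The hypotheses are used only through the following lemma.

\begin{lemma}\label{lem:H}
There is $r>0$ such that, for all $p\in M$, $\xi\in K_p$ and $a=p+\xi$:
\begin{itemize}
\item[(H1)] $f_a(x)\ge f_a(p)$ whenever $\dist(x,p)<r$;
\item[(H2)] if equality holds for some such $x\ne p$, then a nonconstant geodesic segment starting at $p$ consists of critical points of $f_a$.
\end{itemize}
\end{lemma}

\begin{proof}
For $0\le s<1$, the point $p$ is a nondegenerate local minimizer of $f_{p+s\xi}$.

Assume (a). Letting $s\to1$ shows that $f_a$ is nondecreasing along geodesics of length $r$ from $p$. This is (H1). In case of equality, $f_a$ is constant on a shortest geodesic from $p$ to $x$. Its points minimize $f_a$ in the open ball of radius $r$, which gives (H2).

Assume (b). Let $s_*$ be the largest $s\in[0,1]$ for which $p$ minimizes $f_{p+s\xi}$ globally. If $s_*<1$, then $p$ is an isolated minimizer for $s_*$, so it is the only one by (b). For $s$ near $s_*$, all global minimizers then lie in a small neighbourhood of $p$, in which $p$ is the only critical point. This contradicts the choice of $s_*$. Hence $p$ minimizes $f_a$ globally, and both claims follow.
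\end{proof}

Let $(p(s),\xi(s))$ be any smooth curve with $\xi(s)\in K_{p(s)}$, and put $a(s)=p(s)+\xi(s)$. For small $s$, adding (H1) for $a(0)$ and for $a(s)$ gives $\ip{a(s)-a(0)}{p(s)-p(0)}\ge0$. Therefore
\begin{equation}\label{eq:mono}
 \ip{a'(0)}{p'(0)}\ge0 .
\end{equation}

Let $\Omega\subset B$ be the set where $m|_B$ is locally constant. It is open and dense in $B$, because $m$ is upper semicontinuous and integer valued. By homogeneity, the largest eigenvalue of $S_\xi$ has locally constant multiplicity near $\Omega$ in $NM$. So $\Lambda$ is smooth there, and $\Omega$ is a smooth hypersurface of $NM$, of dimension $N-1$.

\begin{lemma}\label{lem:parallel}
Normal parallel transport maps the sets $K_p$ onto each other. Moreover,
\begin{equation}\label{eq:T}
 T_\xi(v,v,\cdot)=0\qquad\text{for all }z=(p,\xi)\in B\text{ and }v\in\ker H_z .
\end{equation}
\end{lemma}

\begin{proof}
Along a horizontal curve, $\Lambda$ is locally Lipschitz. Wherever it is differentiable,
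\begin{equation}\label{eq:dL}
 \Lambda'=T_\xi(p',v,v)\quad\text{for every unit eigenvector $v$ of $S_\xi$ with eigenvalue $\Lambda$}.
\end{equation}
Indeed, after extending $v$ in parallel, $\Lambda-\ip{S_\xi v}{v}$ has a minimum at that point.

Let $z=(p,\xi)\in\Omega$ and $a=e(z)$. By (H1) and \eqref{eq:taylor}, $T_\xi(v,v,v)=0$ for all $v\in\ker H_z$. By \eqref{eq:dL}, the horizontal lift of a nonvanishing local section of $\ker H$ is then a vector field tangent to $\Omega$. Along its integral curve through $z$, both $e$ and $\|\xi\|$ are constant while the base point moves. So (H2) applies and gives a unit speed geodesic $c$ of critical points with $c(0)=p$. Differentiating $H_{(c,a-c)}c'=0$, we find a unit vector $v=c'(0)\in\ker H_z$ with $T_\xi(v,v,\cdot)=0$.

By density and compactness, such a vector exists for every $z\in B$. By scaling, every $z$ with $\Lambda(z)>0$ has a unit top eigenvector with $T_\xi(v,v,\cdot)=0$. Now \eqref{eq:dL} shows that $\max(\Lambda,0)$ is constant along horizontal curves, which is the first claim. For \eqref{eq:T}, extend $\xi$ and $v$ in parallel along any curve through $p$, and note that $\ip{S_\xi v}{v}$ is maximal at $p$.
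\end{proof}

Let $\mathfrak g_p$ be the Lie algebra of the compact group of orthogonal maps of $N_pM$ that preserve $K_p$. We say that $\xi,\zeta\in N_pM$ \emph{commute} if $\ip{X\xi}{\zeta}=0$ for all $X\in\mathfrak g_p$. This relation is reflexive, symmetric, linear in each argument, and preserved by parallel transport. By Lemma~\ref{lem:parallel}, $\mathfrak g_p$ contains the normal holonomy algebra, and hence the normal curvature operators $R^\perp(u,v)$. The Ricci equation $\ip{R^\perp(u,v)\xi}{\zeta}=\ip{[S_\xi,S_\zeta]u}{v}$ shows that commuting vectors have commuting shape operators.

A \emph{support vector} at $z=(p,\xi)\in B$ is a vector $n\in N_pM$ with $\ip{n}{\xi}=1$ and $\ip{n}{\cdot}\le1$ on $K_p$. For example, $\II(v,v)$ is one for each unit $v\in\ker H_z$. A support vector commutes with $\xi$, since $\ip{n}{\exp(sX)\xi}$ is maximal at $s=0$ for $X\in\mathfrak g_p$.

We call $z$ \emph{regular} if it has only one support vector $\nu=\nu(z)$. All points of $\Omega$ are regular. Parallel transport preserves regularity and $\nu$. At a regular point, $S_\nu$ commutes with $H_z$, so
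\begin{equation}\label{eq:reg}
 \II(v,v)=\nu,\qquad S_\nu v=\|\nu\|^2v\qquad\text{for all unit }v\in\ker H_z .
\end{equation}

\subsection{Geodesic circles}

Say that $z=(p,\xi)\in B$ is \emph{complete} if some unit speed geodesic $c\colon\R\to M$ with $c(0)=p$ consists of critical points of $f_{e(z)}$. If $z$ is also regular, then \eqref{eq:reg} along the horizontal curve $(c,e(z)-c)$ gives $c''=\nu$ and $c'''=-\|\nu\|^2c'$. So $c$ is a circle. After half a turn it reaches the point
\begin{equation}\label{eq:anti}
 p^*=p+2\nu(z)/\|\nu(z)\|^2\in M,\qquad\text{and}\qquad e(z)-p^*\in K_{p^*}.
\end{equation}

\begin{lemma}\label{lem:complete}
Every point of $B$ is complete.
\end{lemma}

\begin{proof}
The complete points form a closed set. It is thus enough to find one in each nonempty open $U\subset B$. The set $\widehat U$ of all parallel translates of points of $U$ is open in $B$. Let $d$ be the minimum of $m$ on $\widehat U$, and let $U_d\subset\widehat U$ be the set where it is attained. Then $U_d$ is open and contained in $\Omega$.

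\emph{Step 1: every $z=(p,\xi)\in U_d$ is complete.} Put $a=e(z)$. Let $c$ be a unit speed geodesic with $c'(0)\in\ker H_z$, and let $z(s)\in\widehat U$ be its horizontal lift through $z$. As long as $z(s)\in U_d$, the rank of $H$ is constant. By \eqref{eq:T}, the derivative of $\varphi=\ip{H_{z(s)}c'}{c'}$, which is $-T_\xi(c',c',c')$, is at most quadratic in the component of $c'$ orthogonal to $\ker H$. So locally $|\varphi'|\le\text{const}\cdot\varphi$. Hence $\varphi=0$, $c'\in\ker H$ and $e(z(s))=a$ as long as $z(s)\in U_d$.

Suppose that there is a first time $s_1>0$ with $z(s_1)\notin U_d$. After moving the starting point, we may assume $s_1<r$. Let $Y=de(T_z\Omega)$. The kernel of $de$ at $z$ has dimension $d$, so $\dim Y^\perp\le d+1$. We claim that
\begin{equation}\label{eq:Y}
 \ker H_{z(s)}\subset Y^\perp\qquad\text{for }0\le s\le s_1 .
\end{equation}
Take $u\in\ker H_{z(s)}$ and a curve $(p_\varepsilon,\xi_\varepsilon)$ in $\Omega$ through $z$, and put $a_\varepsilon=p_\varepsilon+\xi_\varepsilon$. By (H1), the function
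\[
 F(\varepsilon,t)=f_{a_\varepsilon}\big(\Exp_{c(s)}(tu)\big)-f_{a_\varepsilon}(p_\varepsilon)
\]
is nonnegative near the origin. At the origin $F=0$ and $F_{tt}=0$. Its Hessian there is positive semidefinite, so $F_{\varepsilon t}=-\ip{\partial_\varepsilon a_\varepsilon}{u}$ vanishes too. This proves \eqref{eq:Y}.

In particular $c'\in Y^\perp$ on $[0,s_1]$, and therefore $c''(s_1)\in Y^\perp$. This vector is normal to $M$, and it is nonzero because $\ip{c''}{a-c}=1$. By \eqref{eq:Y}, $m(z(s_1))\le d$, which contradicts the choice of $s_1$. The same argument applies to negative times.

\emph{Step 2: $U_d$ is invariant under parallel transport.} By Step 1, \eqref{eq:anti} holds throughout $U_d$. Move $z\in U_d$ horizontally with initial velocity $u\in T_pM$. Then $e(z)$ has velocity $H_zu$ and $p^*$ has velocity $u-2S_\nu u/\|\nu\|^2$. By \eqref{eq:mono},
\[
 \big\langle H_zu,\ u-2S_\nu u/\|\nu\|^2\big\rangle\ge0 .
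\]
Taking joint eigenvectors, we get $S_\nu\preceq\frac12\|\nu\|^2I$ on $(\ker H_z)^\perp$. So $S_\nu$ has at most $d$ eigenvalues larger than $\frac12\|\nu\|^2$, counted with multiplicity.

A horizontal curve that starts in $U_d$ consists of regular points, and $\nu$ is parallel along it. The last property therefore passes to limits along the curve, and by \eqref{eq:reg} it implies $m\le d$. So the set of times at which the curve lies in $U_d$ is both open and closed.

Being nonempty and invariant, $U_d$ meets $U$. Step 1 finishes the proof.
\end{proof}

\subsection{A reflection group and the remaining curvatures}

Fix $p\in M$ and a maximal subspace $\Sigma\subset N_pM$ of pairwise commuting vectors. Every normal vector lies in such a subspace. Simultaneous diagonalization gives $T_pM=\bigoplus V_i$ and vectors $n_i\in\Sigma$ with
\[
 S_\zeta=\ip{n_i}{\zeta}I\quad\text{on }V_i,\qquad\zeta\in\Sigma .
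\]
Thus $K_p\cap\Sigma=\{\zeta\colon\ip{n_i}{\zeta}\le1\text{ for all }i\}$ is a polyhedron. Each of its facets lies in a hyperplane $\ip{\nu}{\cdot}=1$ with $\nu\in\Sigma$, and we call $\nu$ a \emph{facet normal}.

\begin{lemma}\label{lem:reflect}
For each facet normal $\nu$, there is a curve in $M$ from $p$ to $p+2\nu/\|\nu\|^2$ along which parallel transport acts on $\Sigma\subset\R^N$ as the reflection in $\nu^\perp$.
\end{lemma}

\begin{proof}
Take $\xi$ in the relative interior of the facet $\Phi$, and put $z=(p,\xi)$. A support vector $n$ at $z$ satisfies $\ip{n}{\cdot}=1$ on all of $\Phi$. It is therefore a support vector at every point of $\Phi$, and it commutes with $\myspan\Phi=\Sigma$. By maximality $n\in\Sigma$, and so $n=\nu$. Hence $z$ is regular with $\nu(z)=\nu$. In the same way, $\ip{n_i}{\xi}=1$ forces $n_i=\nu$. Therefore $S_\zeta=\ip{\nu}{\zeta}I$ on $\ker H_z$ for all $\zeta\in\Sigma$.

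By Lemma~\ref{lem:complete}, we have the circle $c$ that leads to \eqref{eq:anti}. The previous paragraph applies at each point of $c$ to the parallel translates of $\Sigma$ and $\Phi$. So the parallel translate of $\zeta\in\Sigma$ satisfies $\zeta'=-\ip{\nu}{\zeta}c'$, and it is constant if $\zeta\perp\nu$. The parallel translate of $\nu$ is $c''$, which changes sign after half a turn.
\end{proof}

Let $\mathcal G$ be the group of affine isometries of $\Sigma$ generated by the reflections in the facet hyperplanes. Let $Q=\mathcal G\cdot0$ be the orbit of the origin.

\begin{lemma}\label{lem:orbit}
The set $Q$ is finite and $p+Q\subset M$. If $q$ is a nearest point of $Q$ to $y\in\Sigma$, then $y-q\in K_{p+q}$.
\end{lemma}

\begin{proof}
We claim that for each $\sigma\in\mathcal G$ there is a curve in $M$ from $p$ to $p+\sigma(0)$ along which parallel transport acts on $\Sigma$ as the linear part $\dot\sigma$ of $\sigma$. Suppose that this holds for $\sigma$, and let $\rho$ be the generator with facet normal $\nu$. At $p+\sigma(0)$, the space $\Sigma$ is again maximal commuting, and $\dot\sigma\nu$ is a facet normal. Lemma~\ref{lem:reflect} extends the curve to
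\[
 p+\sigma(0)+2\dot\sigma\nu/\|\nu\|^2=p+\sigma\rho(0),
\]
with total transport $(\dot\sigma\dot\rho\dot\sigma^{-1})\dot\sigma=\dot\sigma\dot\rho$. The claim follows by induction on the word length.

So $p+Q\subset M$, and $\Sigma$ is normal to $M$ at all these points. By the tubular neighbourhood theorem, their mutual distances are bounded below. Since $M$ is compact, $Q$ is finite.

Let $q=\sigma(0)$ be nearest to $y$. For every facet normal $\nu$, the point $\sigma^{-1}(y)$ is at least as close to $0$ as to $2\nu/\|\nu\|^2$. This says that $\sigma^{-1}(y)\in K_p$. Its parallel translate $\dot\sigma(\sigma^{-1}(y))=y-q$ lies in $K_{p+q}$.
\end{proof}

\begin{tcolorbox}
\begin{proposition}[Rigidity]
Each of the conditions (a) and (b) implies (c).
\end{proposition}
\end{tcolorbox}

\begin{proof}
We show that the vectors $n_i$ belong to a finite set that is determined by $Q$ alone.

Put $\Sigma_0=\myspan Q$. It contains all facet normals. So each $y\in\Sigma$ orthogonal to $\Sigma_0$ spans a line in $K_p$, which forces $\ip{n_i}{y}=0$. Hence $n_i\in\Sigma_0$. Suppose $n_i\ne0$, and let
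\[
 \phi(y)=1-\ip{n_i}{y},\qquad J=\{y\in\Sigma_0\colon\phi(y)=0\}.
\]
The hyperplane $J$ of $\Sigma_0$ determines $n_i$.

Take a curve $p(s)$ through $p$ whose initial velocity is a unit vector $u\in V_i$, and let $\mathcal P_s$ be the normal parallel transport along it. By Lemma~\ref{lem:parallel}, $\mathcal P_s\Sigma$ is maximal commuting at $p(s)$ and its orbit is $\mathcal P_sQ$. For $y\in\Sigma$, the curve $p(s)+\mathcal P_sy$ has initial velocity $\phi(y)u$. By Lemma~\ref{lem:orbit}, we may apply \eqref{eq:mono} with base points $p(s)+\mathcal P_sq$ and data $p(s)+\mathcal P_sy$. This gives
\begin{equation}\label{eq:sign}
 \phi(y)\,\phi(q)\ge0\qquad\text{whenever $q$ is a nearest point of $Q$ to $y$.}
\end{equation}

Assume that $J$ is not the bisector of two points of $Q$. Then the points of $J$ with a unique nearest point $q\in Q$ are dense in $J$. Near such a point $\phi$ takes both signs, so \eqref{eq:sign} gives $q\in J$. By density, every point of $J$ has a nearest point of $Q$ that lies in $Q\cap J$.

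We claim that $J$ is the affine hull of $Q\cap J$. Otherwise there is a vector $w\ne0$ parallel to $J$ such that $\ip{w}{\cdot}$ is constant on $Q\cap J$. Consider the points $y\pm tw$ with $y\in J$ and $t\to\infty$. Their nearest points show that the maximum and the minimum of $\ip{w}{\cdot}$ over $Q$ are both attained in $Q\cap J$. As $0\in Q$, we get $w\perp Q$, which is impossible for $0\ne w\in\Sigma_0$.

Thus either $n_i=0$, or $J$ is a bisector of two points of $Q$, or $J$ is the affine hull of a subset of $Q$. This leaves a finite set $\mathcal N\subset\Sigma$ of candidates for $n_i$. Along any curve from $p$, the candidates at $p(s)$ are $\mathcal P_s\mathcal N$. For $\zeta\in\Sigma$, the ordered eigenvalues of $S_{\mathcal P_s\zeta}$ are therefore continuous functions of $s$ with values in the finite set $\{\ip{n}{\zeta}\colon n\in\mathcal N\}$. They are constant. Since $p$ and $\Sigma$ were arbitrary, (c) holds.
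\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Convergence of Riemannian steepest descent}\label{sec:rsd}

Let $M$ satisfy (c), let $p$ be any minimizer of $f_a$, and let $L>0$ bound the operator norm of $\Hess f_a$ on $M$. Since geodesics can be expensive to compute, we allow all iterations with
\begin{equation}\label{eq:rsd}
 \dist\big(x_{t+1},\Exp_{x_t}(-\eta\grad f_a(x_t))\big)\le\kappa\,\eta^2\|\grad f_a(x_t)\|^2,\qquad0<\eta\le1/L .
\end{equation}
Geodesic steps have $\kappa=0$. For the bounded steps that occur below, every smooth retraction satisfies \eqref{eq:rsd} with a constant $\kappa$ that does not depend on $a$. Define the data-independent radius
\[
 r_0=\tfrac1{10}\min\{\tau/C_0,\ 1/\kappa\}.
\]
Given Corollary~\ref{cor:wqc}, the analysis follows the pattern of \cite{AV22,ZS}.

\begin{tcolorbox}
\begin{lemma}[One step]\label{lem:step}
If $\dist(x_t,p)\le r_0$, then $f_a(x_{t+1})\le f_a(x_t)$ and
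\[
 \dist^2(x_{t+1},p)\le\dist^2(x_t,p)-\eta\big(f_a(x_t)-f^*\big).
\]
\end{lemma}
\end{tcolorbox}

\begin{proof}
Write $d=\dist(x_t,p)$, $G=\grad f_a(x_t)$, $\Delta=f_a(x_t)-f^*$ and $y=\Exp_{x_t}(-\eta G)$. The bound on the Hessian gives
\[
 \eta\|G\|\le d,\quad\|G\|^2\le2L\Delta,\quad f_a(y)\le f_a(x_t)-\tfrac\eta2\|G\|^2,\quad\|\grad f_a(y)\|\le2\|G\|.
\]
The geodesic from $x_t$ to $y$ stays within distance $\tau/50$ of $p$. There, Hessian comparison with the curvature bound $-2/\tau^2$ shows that the Hessian of $\frac12\dist^2(\cdot,p)$ is at most $1.01$. With Corollary~\ref{cor:wqc} for $s\le0.1$, we obtain
\[
 \dist^2(y,p)\le d^2-3.6\,\eta\Delta+1.01\,\eta^2\|G\|^2\le d^2-1.5\,\eta\Delta .
\]
Since $\kappa d\le0.1$, the error $\varepsilon=\dist(x_{t+1},y)$ satisfies $\varepsilon\le2\kappa\eta\Delta$ and $\varepsilon\le0.1\,\eta\|G\|\le0.1\,d$. It increases the squared distance by at most $\varepsilon(2d+\varepsilon)\le0.42\,\eta\Delta$. It increases the cost by at most $2\|G\|\varepsilon+L\varepsilon^2/2\le0.21\,\eta\|G\|^2$. Both claims follow.
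\end{proof}

\begin{tcolorbox}
\begin{theorem}[Rates with and without a gap]\label{thm:rates}
If $\dist(x_0,p)\le r_0$, then the iterates \eqref{eq:rsd} satisfy
\[
 \dist^2(x_t,p)\le(1-0.4\,\eta\mu)^t\dist^2(x_0,p),\qquad
 f_a(x_t)-f^*\le\frac{\dist^2(x_0,p)}{\eta\,(t+1)} .
\]
\end{theorem}
\end{tcolorbox}

\begin{proof}
By induction, Lemma~\ref{lem:step} applies to every iterate. Corollary~\ref{cor:wqc} gives $f_a(x_t)-f^*\ge0.4\,\mu\dist^2(x_t,p)$, which proves the first bound. For the second, sum the inequality of the lemma and use that the function values do not increase.
\end{proof}

\section{Examples}\label{sec:ex}

Up to translation, the manifolds below are orbits of isotropy representations, so they satisfy (c). We use the Frobenius norm.

\paragraph{Individual eigenvectors.} Let $M$ consist of the symmetric matrices with eigenvalues $d_1\ge\dots\ge d_n$, and let $d_{\min}$ be the smallest positive difference of these numbers. For a symmetric $A$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, the function $f_A$ is Brockett's cost \cite{Br} up to a constant. The roots are multiples of $e_i-e_j$, and we find
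\[
 \tau=\frac{d_{\min}}{\sqrt2},\qquad\mu=\min_{d_i>d_j}\frac{\lambda_i-\lambda_j}{d_i-d_j}.
\]
We may take $L=(\lambda_1-\lambda_n)/d_{\min}$, because the normal component of $A$ at any point has its spectrum in $[\lambda_n,\lambda_1]$. The choice $d=(k,k-1,\dots,1,0,\dots,0)$ computes each of the first $k$ eigenvectors, and not only their span. Then $\mu$ is the smallest of the first $k$ eigengaps. The radius in Corollary~\ref{cor:wqc} is an absolute constant, for all $n$, $k$ and $A$.

\paragraph{Rectangular polar decomposition.} Let $M=\{X\in\R^{n\times k}\colon X^TX=I\}$ with $n>k$. Here $\II(V,V)=-XV^TV$ and $\Hess f_A(X)[V,V]=\Tr(V^TVX^TA)$. Hence $\tau=1$ and $\mu=\sigma_{\min}(A)$, and we may take $L=\sigma_{\max}(A)$. By Corollary~\ref{cor:wqc}, the problem is weakly-strongly convex in a ball of absolute radius around the polar factor, however ill-conditioned $A$ is. If $A$ is rank deficient, weak-quasi-convexity holds in such a ball around every polar factor. For the Euclidean metric, this answers the question in \cite[\S6]{AV24}.

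\paragraph{Singular value decomposition.} For $n>k$, let $M$ consist of the $n\times k$ matrices with singular values $k,k-1,\dots,1$. A nearest point to $A$ has the singular vectors of $A$. The roots are multiples of $e_i$ and $e_i\pm e_j$, so $\tau\ge1/\sqrt2$ by \eqref{eq:tau}. The radius is again an absolute constant.

\section{Conclusion and future work}

Nearest point problems on compact manifolds obey a dichotomy. If the principal curvatures are constant, then every instance is weakly-quasi-convex, with quadratic growth governed by its gap, in a ball of radius proportional to $\tau$. If they are not, then no data-independent radius works for all local minimizers, and for some data two solutions are not joined by any geodesic of solutions.

We have not computed $C_0$, and the value that our proof would give is large. Its best value is of practical interest, as is a version of Corollary~\ref{cor:wqc} for balls in the spectral norm. We also do not know whether monotonicity along \emph{all} shortest geodesics from a minimizer, with no prescribed constant, already forces the extrinsic symmetry found in Appendix~\ref{sec:app}.

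\begin{thebibliography}{99}
\bibitem{Al} F.~Alimisis. Characterization of optimization problems that are solvable iteratively with linear convergence. arXiv:2402.12090, 2024.
\bibitem{ADVA} F.~Alimisis, P.~Davies, B.~Vandereycken, D.~Alistarh. Distributed principal component analysis with limited communication. \emph{NeurIPS}, 2021.
\bibitem{AKSV} F.~Alimisis, D.~Kressner, N.~Shao, B.~Vandereycken. A preconditioned inverse iteration with an improved convergence guarantee. arXiv:2412.14665, 2024.
\bibitem{AV22} F.~Alimisis, B.~Vandereycken. Geodesic convexity of the symmetric eigenvalue problem and convergence of Riemannian steepest descent. arXiv:2209.03480, 2022.
\bibitem{AV24} F.~Alimisis, B.~Vandereycken. A geodesic convexity-like structure for the polar decomposition of a square matrix. arXiv:2412.13990, 2024.
\bibitem{AVV} F.~Alimisis, S.~Vary, B.~Vandereycken. A Nesterov-style accelerated gradient descent algorithm for the symmetric eigenvalue problem. arXiv:2406.18433, 2024.
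\bibitem{BCO} J.~Berndt, S.~Console, C.~Olmos. \emph{Submanifolds and Holonomy}, 2nd ed. CRC Press, 2016.
\bibitem{Br} R.~W. Brockett. Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems. \emph{Linear Algebra Appl.} 146, 1991.
\bibitem{Ce} T.~E. Cecil. Taut and Dupin submanifolds (updated version). arXiv:2609.12152, 2026.
\bibitem{EHQ} J.-H. Eschenburg, E.~Heintze, P.~Quast. Extrinsically symmetric spaces, submanifolds of Clifford type and a theorem of Harish-Chandra. arXiv:2502.18967, 2025.
\bibitem{Fe} D.~Ferus. Symmetric submanifolds of Euclidean space. \emph{Math. Ann.} 247, 1980.
\bibitem{FKM} D.~Ferus, H.~Karcher, H.-F. M\"unzner. Cliffordalgebren und neue isoparametrische Hyperfl\"achen. \emph{Math. Z.} 177, 1981.
\bibitem{HOT} E.~Heintze, C.~Olmos, G.~Thorbergsson. Submanifolds with constant principal curvatures and normal holonomy groups. \emph{Internat. J. Math.} 2, 1991.
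\bibitem{HPT} W.-Y. Hsiang, R.~S. Palais, C.-L. Terng. The topology of isoparametric submanifolds. \emph{J. Differential Geom.} 27, 1988.
\bibitem{KM} M.~Kimura, S.~Maeda. Geometric meaning of isoparametric hypersurfaces in a real space form. \emph{Canad. Math. Bull.} 43, 2000.
\bibitem{Ol} C.~Olmos. The normal holonomy group. \emph{Proc. Amer. Math. Soc.} 110, 1990.
\bibitem{PT} R.~S. Palais, C.-L. Terng. \emph{Critical Point Theory and Submanifold Geometry}. Lecture Notes in Math. 1353, Springer, 1988.
\bibitem{Pi} U.~Pinkall. Curvature properties of taut submanifolds. \emph{Geom. Dedicata} 20, 1986.
\bibitem{Re} H.~Reckziegel. Completeness of curvature surfaces of an isometric immersion. \emph{J. Differential Geom.} 14, 1979.
\bibitem{Te} C.-L. Terng. Isoparametric submanifolds and their Coxeter groups. \emph{J. Differential Geom.} 21, 1985.
\bibitem{Th} G.~Thorbergsson. Isoparametric foliations and their buildings. \emph{Ann. of Math.} 133, 1991.
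\bibitem{WZD} P.~Wang, N.~Zarifis, J.~Diakonikolas. Efficient optimization on the Euclidean sphere: Riemannian gradient alignment as a unifying principle. arXiv:2609.07723, 2026.
\bibitem{Wa} Q.-M. Wang. Isoparametric functions on Riemannian manifolds I. \emph{Math. Ann.} 277, 1987.
\bibitem{ZS} H.~Zhang, S.~Sra. First-order methods for geodesically convex optimization. \emph{COLT}, 2016.
\end{thebibliography}

\appendix
\section{The constant $\theta/\tan\theta$}\label{sec:app}

Inequality \eqref{eq:AV} can be stated on any $M$. Let $x\neq p$ lie outside the cut locus of $p$, and let $\ell$ be the largest length for which the shortest geodesic from $p$ through $x$ remains minimizing. Put
\[
 \theta=\frac\pi2\,\frac{\dist(x,p)}{\ell}.
\]
On the Grassmann manifold, this is the largest principal angle.

The manifold $M$ is \emph{extrinsically symmetric} if it is invariant under the reflection in each of its affine normal spaces. We use two known facts. First, this property is equivalent to $\nabla\II=0$ \cite{Fe}. Second, every geodesic of such a manifold lies in a totally geodesic submanifold that is a product of round circles in mutually orthogonal planes; see \cite{EHQ}.

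\begin{tcolorbox}
\begin{theorem}
Inequality \eqref{eq:AV} holds for all $a$, all global minimizers $p$ of $f_a$ and all $x\ne p$ outside the cut locus of $p$ if and only if $M$ is extrinsically symmetric.
\end{theorem}
\end{tcolorbox}

\begin{proof}
Assume \eqref{eq:AV}. For small $\xi\in N_pM$, the point $p$ minimizes $f_{p+\xi}$ globally. At $x=\Exp_p(tv)$ we have $\theta/\tan\theta=1-O(t^2)$. By \eqref{eq:taylor}, the right-hand side of \eqref{eq:AV} minus the left-hand side is $-\frac16T_\xi(v,v,v)t^3+O(t^4)$. Using both $v$ and $-v$, we get $T_\xi(v,v,v)=0$. Since $T_\xi$ is symmetric and linear in $\xi$, it follows that $\nabla\II=0$.

Conversely, let $M$ be extrinsically symmetric, and let $\gamma$ be the shortest unit speed geodesic from $p$ to $x=\gamma(t)$. Take a product of circles that contains $\gamma$, with angle coordinates $\varphi_j$ that vanish at $p$. On it, $f_a$ is a sum of trigonometric polynomials of degree one in the separate angles. It is minimal at $p$, so
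\[
 f_a-f^*=\sum_jc_j\sin^2(\varphi_j/2),\qquad c_j\ge0 .
\]
Along $\gamma$ we have $\varphi_j=2\beta_jt$ for constants $\beta_j$. Once $|\varphi_j|>\pi$, the geodesic is not minimizing in the torus, and hence not in $M$. Therefore $|\beta_j|\ell\le\pi/2$, that is, $|\beta_j|t\le\theta$. The function $s/\tan s$, extended by $1$ at $s=0$, is even and decreases on $[0,\pi/2)$. Hence
\[
 t\,\frac{d}{dt}f_a(\gamma(t))=2\sum_j\frac{\beta_jt}{\tan(\beta_jt)}\,c_j\sin^2(\beta_jt)\ge2\,\frac{\theta}{\tan\theta}\big(f_a(x)-f^*\big),
\]
which is \eqref{eq:AV}.
\end{proof}

\end{document}
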